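# Learning Discontinuities with Nonstationary Gaussian Processes: One Input versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Paciorek and Schervish (2003) proposed a Gaussian process (GP) regression model with input-dependent kernel matrices, placing stationary GP priors on their log-eigenvalues and unnormalized eigenvectors. We show that this model changes character between one input and two. We assume a uniform design, Gaussian noise of known variance, and squared exponential latent processes with gamma-distributed inverse length scales. Performance is measured by the cumulative Kullback–Leibler risk of the exact Bayesian predictions.

With $P\ge2$ inputs, this risk is polylogarithmic in the sample size for every bounded subanalytic regression function. The class includes piecewise analytic functions with curved jumps, corners and cusps. The posterior mean estimates each such function at the design points at a nearly parametric rate. If each latent process has at least $P$ anisotropic components, the average predictive risk also attains the minimax rate, up to logarithms, for two Hölder surfaces separated by a boundary of any smoothness $\alpha\ge1$. With one input, or with fixed eigenvectors, the cumulative risk grows polynomially for a single step. The difference comes from the normalization of the eigenvectors, which lets the model carry out rational approximation.

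## The Problem of Abrupt Change

A regression function may be very smooth except along a few curves or surfaces, where it jumps or bends. A single correlation scale cannot suit both kinds of behavior. Nonstationary covariances address this by letting the scale shrink where the function changes quickly.

The experiments of Paciorek and Schervish gave a mixed verdict. Their model trailed free-knot splines and a Bayesian neural network with one input. With two or three inputs it beat the splines and kept up with the network. We ask what the full hierarchical model can learn, and whether the answer depends on the number of inputs.

## Existing Results

- Under a fixed Gaussian prior the posterior mean is linear in the responses. This causes suboptimal rates for:
  - functions with edges (Korostelev and Tsybakov 1993);
  - inhomogeneous Besov functions (Agapiou and Wang 2024);
  - compositions (Giordano, Ray, and Schmidt-Hieber 2022).
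- Osborne and Teckentrup (2023) give rates for nonstationary and deep GPs. Their regression functions lie in Sobolev or reproducing kernel spaces of continuous functions.
- Deep GPs built by explicit composition adapt to compositions of Hölder functions (Finocchio and Schmidt-Hieber 2023; Castillo and Randrianarisoa 2024).
- Optimal or nearly optimal rates at edges are known for other methods:
  - curvelet approximation, for $C^2$ edges in the plane (Candès and Donoho 2004);
  - estimators and priors that model the boundary explicitly (Korostelev and Tsybakov 1993; Li and Ghosal 2017);
  - deep neural networks (Imaizumi and Fukumizu 2022).
- We obtain such rates from the original nonstationary hierarchy, which has no boundary parameter and does not depend on the sample size. We know of no earlier result of this kind for that model.

## The Regression Model

- We observe $Y_i=f(X_i)+\eta\epsilon_i$ for $i\le n$. The $X_i$ are uniform on $\Omega=[0,1]^P$, the $\epsilon_i$ are standard normal, all are independent, and $\eta>0$ is known. The true function is $f_0$.
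- Let $R$ be an isotropic correlation function valid in every dimension, so that it is nonnegative and nonincreasing. Assume that $\int_0^\infty R<\infty$ and that $1-R(\tau)\le C\tau^\gamma$ for some $\gamma\in(0,1]$. Every Matérn correlation qualifies, as does the squared exponential.
- For positive definite matrices $S,S'$ put
$$c(S,S')=\frac{|S|^{1/4}|S'|^{1/4}}{|(S+S')/2|^{1/2}},\qquad Q=(x-x')^T\Big(\frac{S+S'}2\Big)^{-1}(x-x').$$
By Theorem 1 of Paciorek and Schervish and continuity, $c(S,S')R(\sqrt Q)$ is a correlation function on pairs $(x,S)$. Let $F$ be a measurable centered GP with this covariance.
- The prior $\Pi$ is the law of
$$f(x)=F(x,\Sigma(x)),$$
with $\Sigma(\cdot)$ independent of $F$. We have set the prior mean to 0 and the variance to 1. Other fixed values change only constants.

## Priors on the Kernel Matrices

- Fix $J\ge1$. A *latent process* is
$$W(x)=\sum_{j=1}^J W_j(A_jx).$$
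The $W_j$ are centered GPs with covariance $e^{-|x-x'|^2}$. The $A_j$ are diagonal matrices whose entries have a fixed gamma distribution. All of these are independent, and $W$ is a stationary GP given the $A_j$.
- Let $\Sigma(x)=\sum_{j=1}^P\lambda_j(x)v_j(x)v_j(x)^T$, built from independent latent processes.
  - Each $\log\lambda_j$ is a latent process.
  - The first eigenvector is $v_1=a/|a|$, where the $P$ coordinates of $a$ are latent processes.
  - The remaining eigenvectors come from further such vectors by Gram–Schmidt.
- For $P\le2$ this is the parameterization of Paciorek and Schervish. For $P\ge3$ they complete the frame in lower-dimensional coordinates. Theorems 1 and 2 hold for any measurable completion.

## Measuring Performance

Let $\mathbb P_0$ be the true law of the $n$ observations and $\mathbb M$ their marginal law under $\Pi$. We study
$$\mathrm{Reg}_n(f_0)=\mathrm{KL}(\mathbb P_0\,\|\,\mathbb M),$$
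the criterion used for GPs by Seeger, Kakade, and Foster (2008). By the chain rule, it is the sum of the Kullback–Leibler risks of the posterior predictive distributions at sample sizes $0,\dots,n-1$. In a regular parametric model it has order $\log n$.

It also controls squared error. Suppose $|f_0|\le M$. Clip the predictive median to $[-M,M]$ and average over those sample sizes. By Pinsker's and Jensen's inequalities, the result has mean integrated squared error at most $C\,\mathrm{Reg}_n/n$.

Restricting the prior to an $L^2(\Omega)$ ball and applying Jensen's inequality gives the standard bound (see Yang and Barron 1999)
$$\mathrm{Reg}_n\le \frac{n\varepsilon^2}{2\eta^2}-\log\Pi(\|f-f_0\|_2\le\varepsilon).\tag{1}$$

Positive constants $C,c$ may change from line to line. They never depend on $n$ or on the approximation parameters in the proofs. The theorems hold for all sufficiently large $n$.

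## Regression Results: Two or More Inputs

We use *subanalytic* to mean globally subanalytic. These are the functions definable from arithmetic, inequalities and analytic functions restricted to compact boxes, using logical connectives and quantifiers. Examples on $\Omega$ include:

- finite sums $\sum h_j1_{D_j}$, where each $D_j$ is described by finitely many inequalities $g>0$ or $g\ge0$, and all the $h_j$ and $g$ are analytic near $\Omega$;
- distances to such sets, and their positive rational powers;
- every fixed feedforward network with ReLU, threshold or tanh units.

The boundaries may cross, touch or have singular points.

**Theorem 1.** *Let $P\ge2$.*

*(a) If $f_0$ is bounded and subanalytic, then $\mathrm{Reg}_n\le(\log n)^C$.*

*(b) If $f_0=\sum_{j=1}^k\psi_jh_j$, with $\psi_j$ bounded and subanalytic and $h_j$ in the Hölder class $C^\beta(\Omega)$, $\beta>0$, then*
$$\mathrm{Reg}_n/n\le n^{-2\beta/(2\beta+P)}(\log n)^C.$$

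*The exponent $C$ may depend on $f_0$.*

The power of $n$ in (b) is minimax even without singularities (Stone 1982), so subanalytic singularities cost only logarithms.

For boundaries of finite smoothness, fix $r_0,M>0$. Call $D\subset\Omega$ a *$C^\alpha$ region* if, in each ball of radius $r_0$ centered in $\Omega$, it agrees with a set
$$\{x\in\Omega:\ \pm(x_k-b(x_{-k}))>0\}.$$
Here $b:[0,1]^{P-1}\to[-\frac12,\frac32]$ has $C^\alpha$ norm at most $M$. The sign, $k$ and $b$ may vary with the ball. Taking $b\equiv-\frac12$ covers balls that miss the boundary.

**Theorem 2.** *Let $P\ge2$, $J\ge P$, $\alpha\ge1$ and $\beta>0$. Let $f_0=h_11_D+h_21_{\Omega\setminus D}$, where $D$ is a $C^\alpha$ region and $\|h_i\|_{C^\beta}\le M$. Then, uniformly over such $f_0$,*
$$\mathrm{Reg}_n/n\le\Big(n^{-\alpha/(\alpha+P-1)}+n^{-2\beta/(2\beta+P)}\Big)(\log n)^C.$$

The expression in parentheses is the minimax squared-error rate for such functions (Korostelev and Tsybakov 1993; Imaizumi and Fukumizu 2022). One prior serves all $\alpha$ and $\beta$.

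For subanalytic functions we can also dispense with averaging over sample sizes.

**Theorem 3.** *Let $P\ge2$, let $f_0$ be bounded and subanalytic, and let $\hat f_n$ be the posterior mean. With probability tending to one,*
$$\frac1n\sum_{i=1}^n\big(\hat f_n(X_i)-f_0(X_i)\big)^2\le\frac{(\log n)^C}{n}.$$

## Regression Results: One Input, or Fixed Eigenvectors

**Theorem 4.** *Let $P\ge1$, and give $\Sigma(\cdot)$ any prior with the following property. For some $a_0>0$ and all large $t$, with probability at least $1-\exp(-t^{a_0})$,*
$$\Sigma(x')\preceq e^{t|x-x'|}\,\Sigma(x)\quad\text{for all }x,x'\in\Omega.\tag{2}$$
*Then $\mathrm{Reg}_n\ge n^c$ for $f_0=1\{x_1>\frac12\}$. The property holds for our prior when $P=1$. It also holds for every $P$ if the eigenvectors are fixed, as in the diagonal covariance of Gibbs (1997).*

For this one step function the results compare as follows.

| Prior on the kernel matrices | Cumulative risk |
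|---|---|
| $P=1$ | at least $n^c$ |
| $P\ge2$, fixed eigenvectors | at least $n^c$ |
| $P\ge2$, normalized GP eigenvectors | at most $(\log n)^C$ |

Thus adding an irrelevant second input to a one-input step problem reduces the cumulative risk from polynomial to polylogarithmic.

## Representing the Stationary GPs

The estimates in this section are of the type developed by van der Vaart and van Zanten (2009).

Let $G$ be a centered GP on a compact box in $\mathbb R^d$, with covariance analytic near the product of the box with itself. Expand $G$ in products of Chebyshev polynomials, with coefficients $\xi_k$, $k\in\mathbb N^d$. The variance of $\xi_k$ is the $(k,k)$ Chebyshev coefficient of the covariance. Hence $\mathrm{sd}(\xi_k)\le C\rho^{|k|}$ for some $\rho<1$.

For $L\ge2$, the events $|\xi_k|\le ce^{-L}\rho^{|k|/2}$ together imply $\sup|G|\le e^{-L}$. By Šidák's (1967) inequality, their joint probability is at least the product of their probabilities. The $O(L^d)$ factors with $|k|\le CL$ are each at least $e^{-CL}$, and the remaining product is bounded below. Therefore
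$$\Pr(\sup|G|\le e^{-L})\ge\exp(-CL^{d+1}).\tag{3}$$
For a stationary process on a union of $N$ unit cubes, the same argument multiplies the exponent by $N$.

We also use the Cameron–Martin bound. Recentering a symmetric ball at an element $h$ of the reproducing kernel Hilbert space (RKHS) multiplies its probability by at least $e^{-\|h\|^2/2}$.

For $V\ge1$, let $\mathcal T(V)$ consist of the sums of at most $J$ real trigonometric polynomials of period $2\pi$. Each summand must be bounded by 1 on $\mathbb R^P$ and have coordinate degrees at most $m_1,\dots,m_P\ge1$, where $\prod m_k\le V$. The $m_k$ may differ between summands.

**Lemma 1.** *Let $W$ be a latent process.*

*(a) For $L\ge2$ and $T\in L\cdot\mathcal T(V)$,*
$$\Pr\big(\sup_\Omega|W-T|\le e^{-L}\big)\ge\exp(-CVL^{2P+1}).$$

*(b) For large $U$ there is a set of functions containing $W$ with probability at least $1-e^{-cU^2}$. Its members are bounded by $CU$ and are $CU^3$-Lipschitz on $\Omega$. It can be covered by $\exp(U^C)$ sup-norm balls of radius $e^{-U^2}$.*

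**Proof.** (a) By independence, it suffices to match one summand $T_j$ by $W_j(A_j\cdot)$ to within $e^{-L}/J$. Condition on the $k$th diagonal entry of $A_j$ lying in $[Lm_k,2Lm_k]$ for every $k$. This has probability at least $e^{-CLV}$.

Convolve $1_{[-1,2]}$ with the probability density proportional to $(\sin z/z)^{2\lceil CL\rceil}$, and let $w$ be the $P$-fold tensor product of the result. Then $\|w\|_{L^2(\mathbb R^P)}^2\le3^P$. For $C$ large, $|wT_j-T_j|\le e^{-L}/(2J)$ on $\Omega$.

The Fourier transform of $wT_j$ is supported where $|\omega_k|\le CLm_k$. There the spectral density of $W_j(A_j\cdot)$ is at least $c/|A_j|$. So the squared RKHS norm of $wT_j$ is at most $C|A_j|L^2\le CVL^{P+2}$. Finally, $A_j\Omega$ is covered by $CVL^P$ unit cubes. Apply (3) and the Cameron–Martin bound.

(b) Require all entries of the $A_j$ to be at most $U^2$. On each unit cube of $[0,\lceil U^2\rceil]^P$, require the coefficients of each $W_j$ to satisfy $|\xi_k|\le U\rho^{|k|/2}$. Gamma and Gaussian tail bounds give the stated probability. Summing the series and its derivatives gives the two bounds.

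For the covering, discard the coefficients with $|k|>CU^2$. Round the others, and the entries of the $A_j$, to precision $e^{-CU^2}$. At most $U^C$ numbers remain. ∎

We will also use Jackson's theorem. For $h\in C^\beta([0,1]^d)$ there is a trigonometric polynomial, of degree at most $m$ in each variable, within $C\|h\|_{C^\beta}m^{-\beta}$ of $h$ on the cube and bounded by $C\|h\|_{C^\beta}$ everywhere.

## Kernel Matrices as Two Experts and a Gate

When the kernel matrices are very large, $R(\sqrt Q)$ is nearly 1 and only the prefactor $c$ remains. We show that the model then contains a mixture of two experts, in the sense of Tresp (2001). The eigenvalues carry the experts and the first eigenvector carries the gate.

**Proposition.** *Let $P\ge2$, $L\ge2$ and $e^{-L}\le\varepsilon\le1$. Let $p,q\in\mathcal T(V)$ satisfy $p^2+q^2\ge e^{-2L}$ on $\Omega$. Suppose either that $y_1,y_2$ are constants, or that $y_1,y_2\in C^\beta(\Omega)$ and $V\ge\varepsilon^{-P/\beta}$. Then*
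$$\Pi\left(\Big\|f-\frac{y_1p^2+y_2q^2}{p^2+q^2}\Big\|_2\le C\varepsilon\right)\ge\exp(-CVL^{2P+1}).$$
*The constant depends only on the prior, $\beta$ and a bound on the norms of $y_1,y_2$.*

**Proof.** We may assume that $L$ is large.

*Step 1: a function in the RKHS of the prefactor.* Since $c$ is smooth, its RKHS contains
$$h(S)=4\,\frac{d}{d\tau}\,c(S,I+\tau e_1e_1^T)\Big|_{\tau=0}=c(S,I)\,e_1^T(S-I)(S+I)^{-1}e_1 .$$
Let $v_\theta=(\cos\theta,\sin\theta,0,\dots,0)^T$ and
$$S(\theta,s,t)=e^sv_\theta v_\theta^T+e^t(I-v_\theta v_\theta^T).$$
With $k(s,t)=\cosh(s/2)^{-1/2}\cosh(t/2)^{-(P-1)/2}$, we have
$$h(S(\theta,s,t))=k(s,t)\big[\tanh(s/2)\cos^2\theta+\tanh(t/2)\sin^2\theta\big].$$

The map $(s,t)\mapsto k(s,t)(\tanh\frac s2,\tanh\frac t2)$ fixes the origin and has Jacobian $I/2$ there. It therefore has an analytic local inverse. For a large constant $N$, apply this inverse to $(y_1(x),y_2(x))/N$. We obtain functions $s(x),t(x)$, constant or $C^\beta$ as the $y_i$ are, such that
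$$Nh\big(S(\theta,s(x),t(x))\big)=y_1(x)\cos^2\theta+y_2(x)\sin^2\theta\quad\text{for all }\theta.\tag{4}$$

Let $\tilde s,\tilde t$ be Jackson approximants of degree $\lceil\varepsilon^{-1/\beta}\rceil$, or $s,t$ themselves in the constant case. Define $\theta(x)$ by $(\cos\theta,\sin\theta)=(p,q)/\sqrt{p^2+q^2}$, and put
$$S_*(x)=S(\theta(x),\tilde s(x),\tilde t(x)).$$
By (4), $Nh(S_*(x))$ is uniformly within $C\varepsilon$ of the target function.

*Step 2: the kernel matrices.* Put $L'=C_1L$ and $\Lambda=e^{L'}$, with $C_1$ large. Consider the event that, uniformly on $\Omega$ and coordinatewise to within $e^{-2L'}$,
$$a\approx(p,q,0,\dots,0),\qquad \log\lambda_1\approx L'+\tilde s,\qquad\log\lambda_j\approx L'+\tilde t\quad(j\ge2).$$
By Lemma 1(a), it has probability at least $\exp(-CVL^{2P+1})$.

On this event, $|v_1-v_{\theta(x)}|\le Ce^{L-2L'}$. Whatever the other eigenvectors are, $\sum_{j\ge2}v_jv_j^T=I-v_1v_1^T$. Hence
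$$\|\Sigma(x)/\Lambda-S_*(x)\|\le Ce^{-L'}.$$

*Step 3: the outer process.* Fix such a $\Sigma$. The process $G(\theta,s,t)=F(0,\Lambda S(\theta,s,t))$ has covariance $c(S,S')$, which is analytic in the parameters and free of $\Lambda$. Apply (3) and the Cameron–Martin bound on a fixed box containing all values of $(\theta,\tilde s,\tilde t)$:
$$\Pr\big(\sup|G-Nh|\le e^{-L}\big)\ge e^{-CL^4}.\tag{5}$$

The remainder $Z(x)=F(x,\Sigma(x))-F(0,\Lambda S_*(x))$ is a centered GP. Its variance is at most $C(e^{-L'}+\Lambda^{-\gamma/2})\le e^{-4L}$ if $C_1$ is large. Jensen's inequality gives $E\exp(e^{4L}\|Z\|_2^2/4)\le\sqrt2$, so
$$\Pr(\|Z\|_2>e^{-L})\le\sqrt2\exp(-e^{2L}/4).$$
This is less than half the bound in (5). Thus $\|f-Nh(S_*)\|_2\le2e^{-L}$ with conditional probability at least $\frac12e^{-CL^4}$. Multiply by the probability in Step 2. ∎

## Rational Approximation of Subanalytic Functions

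The gate is a ratio, and making $p$ and $q$ as small as $e^{-L}$ costs only a power of $L$ in log prior probability. This lets us use Newman's (1964) discovery that rational functions resolve a singularity with polylogarithmic degree.

Telgarsky (2017) approximated ReLU networks by composing such rational functions, and we follow his strategy. Boullé, Herremans, and Huybrechs (2024) study rational approximation along curves of singularities. Here we need every subanalytic function, with control of the coefficients.

Call a family of rational functions $r_L=p_L/q_L$, $L\ge2$, *moderate* if, for some $C$:

- both polynomials have degree at most $L^C$;
- the absolute values of their coefficients sum to at most $\exp(L^C)$;
- $q_L\ge1$ at every real point.

Replacing $L$ by a fixed multiple or power of $L$ preserves moderation. So does composition. After substituting $p_i/q_i$ into a rational function of degree $d$, multiply its numerator and denominator by $\prod_iq_i^d$.

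**Lemma 2.** *For every subanalytic function $\psi$ on a compact box there is a moderate family with $|r_L-\psi|\le e^{-L}$ outside a set of measure at most $e^{-L}$.*

**Proof.** We use two published facts.

- Every subanalytic function is given piecewise by finitely many *terms*, and the pieces are described by finitely many sign conditions on terms. A term is built from coordinates and constants by sums, products, inversion (with $0^{-1}=0$), roots (zero at negative arguments), and restricted analytic functions. These last are analytic near $[-1,1]^k$ and set to zero off that cube (van den Dries, Macintyre, and Marker 1994, Section 2).
- The volumes in a bounded subanalytic family of sets are given by a polynomial in subanalytic functions of the parameter and their logarithms (Comte, Lion, and Rolin 2000). By Puiseux expansion, a volume that tends to zero with a real parameter $\delta$ is therefore $O(\delta^c)$.

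Put $I_L=\{0\}\cup\{z:e^{-L}\le|z|\le e^L\}$. For any subanalytic $\psi$ on the box, the sets $\{\psi\notin I_L\}$ decrease to the empty set. The second fact, with $\delta=e^{-L}$, gives
$$\mathrm{vol}\{\psi\notin I_L\}\le Ce^{-cL}.\tag{6}$$

*An induction step.* Suppose the lemma holds for each coordinate of $\psi=(\psi_1,\dots,\psi_k)$. Let $g$ be an operation with a moderate family $g_L$ such that $|g_L-g|\le e^{-L}$ at all values of $\psi$ in $I_L^k$.

The gradient of $g_L$ is at most $\exp(L^C)$ on $[-2e^L,2e^L]^k$. Substitute into $g_L$ the approximants of the $\psi_i$ with index $L^{C+2}$. By (6), the result is within $Ce^{-L}$ of $g(\psi)$ outside a set of measure $Ce^{-cL}$. Replacing $L$ by a large multiple proves the lemma for $g(\psi)$.

*The operations.*

- Sums and products need no approximation.
- For inversion, $e^{4L}z/(1+e^{4L}z^2)$ has error at most $e^{-L}$ on $I_L$.
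- For $|z|^b$ with $b\in\{1,\frac12,\frac13,\dots\}$, we follow Stenger (1986) and discretize
$$|z|^b=c_b\int_{-\infty}^\infty\frac{z^2e^{bs}}{z^2+e^{2s}}\,ds.$$
The integrand is analytic in $|\mathrm{Im}\,s|\le\pi/4$, and its absolute integral along horizontal lines is at most $C|z|^b$. The trapezoidal rule with step $\Delta\le1$ therefore has error at most $C|z|^be^{-c/\Delta}$ (Trefethen and Weideman 2014, Theorem 5.1). Take $\Delta=1/(CL)$ and keep the nodes with $|s|\le CL$. The total error is at most $e^{-L}$ for $|z|\le e^L$. There are $O(L^2)$ terms, with denominators $1+z^2e^{-2s}$, so the family is moderate.
- A function analytic near $[-1,1]^k$ is approximated there to within $e^{-L}$ by its Chebyshev series truncated at degree $CL$. This handles arguments that stay in the cube.

These operations produce $\mathrm{sign}(z)=|z|z^{-1}$, and hence the indicator of every sign condition. Multiplication by indicators gives roots that vanish at negative arguments, and definitions by cases. A restricted analytic function of $\psi$ equals $1_E\,g(1_E\psi)$, where $E=\{\psi\in[-1,1]^k\}$. Induction on terms completes the proof. ∎

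## Proof of Theorem 1

We prove (b). Part (a) is the same argument with $k=1$, $h_1=T_1=1$ and $m=1$, and with no Jackson error.

- Put $L=\log n$. Let $T_j$ be a Jackson approximant to $h_j$ of degree $m$, and set $\tilde f=\sum\psi_jT_j$. Choose $M$, independent of $m$, with $|\tilde f|\le M/2$.
- Each $\psi_j$ is a subanalytic function of $z=(\sin x_1,\dots,\sin x_P)\in[0,\sin1]^P$. Let $r_{j,L}(z)$ be its approximant from Lemma 2. The change of variables alters volumes by at most a constant factor.
- The function $\zeta(y)=\sqrt{(M+y)/(M-y)}$ satisfies $M(\zeta^2-1)/(\zeta^2+1)=y$. Let $\zeta_L$ be its Chebyshev approximant on $[-\frac23M,\frac23M]$, with degree $O(L)$ and error $e^{-L}$. Define
$$\frac pq=\zeta_L\Big(\sum_jr_{j,L}(z)\,T_j(x)\Big).$$
This is a moderate family in the bounded variables $(z,T_1,\dots,T_k)$. So $p$ and $q$ are trigonometric polynomials of degree at most $mL^C$, bounded by $\exp(L^C)$, with $q\ge1$.
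- Outside a set of measure $C/n$, we have $|p/q-\zeta(\tilde f)|\le C/n$. The function $g=M(p^2-q^2)/(p^2+q^2)$ is Lipschitz in $p/q$ and bounded by $M$ everywhere. Hence
$$\|g-f_0\|_2^2\le C(n^{-1}+m^{-2\beta}).$$
- Divide $p$ and $q$ by $\exp(L^C)$, which leaves $g$ unchanged. Apply the Proposition with $y_1=M$, $y_2=-M$, $\varepsilon=1/n$, $V=(mL^C)^P$, and $L^C$ in place of $L$. Then (1) gives
$$\mathrm{Reg}_n\le Cnm^{-2\beta}+m^P(\log n)^C.$$
Take $m=\lceil n^{1/(2\beta+P)}\rceil$. ∎

## Proof of Theorem 2

We build a gate for each patch of the boundary, then add numerators and denominators separately. This keeps the degree small in the direction crossing each patch.

- Let $L=\lceil\log n\rceil$, and take the Newman-type polynomial
$$N(z)=\prod_{j=0}^L(z+e^{-j})^{2L}.$$
For $|z|\le1$ we have $0\le N(z)\le e^{2L^3}$ and $N(|z|)\ge e^{-2L^3}$. For $z\in[e^{-L},1]$, every ratio $|e^{-j}-z|/(e^{-j}+z)$ is at most 1, and one of them is below $\frac12$. Therefore
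$$N(-z)\le e^{-L}N(z),\qquad e^{-L}\le z\le1.\tag{7}$$

- For centers $u_i\in\Omega$, let $\phi_i(x)=\prod_k\cos^2((x_k-u_{ik})/2)$. Choose $\delta>0$ so that $\phi_i(x)\le1-2\delta$ whenever $x\in\Omega$ and $|x-u_i|\ge r_0$. Then choose a finite grid of centers fine enough that $\max_i\phi_i\ge1-\delta$ on $\Omega$.

- Near $u_i$, the region is $\{\pm(x_k-b_i(x_{-k}))>0\}$, with $k=k(i)$. Let $T_i(x_{-k})$ be a Jackson approximant to $\sin b_i$ of degree $m$. Put
$$g_i=\pm(\sin x_k-T_i)/C_0,$$
with $C_0$ chosen so that $|g_i|\le1$ everywhere. The derivative of the sine is positive and bounded away from zero on $[-\frac12,\frac32]$. So, outside a strip of measure $C(m^{-\alpha}+e^{-L})$, the function $g_i$ has the sign of $\pm(x_k-b_i)$ and satisfies $|g_i|\ge e^{-L}$.

- Choose an integer $K=O(L^3)$ with
$$(1-2\delta)^Ke^{2L^3}\le e^{-L}(1-\delta)^Ke^{-2L^3},\tag{8}$$
and set
$$p=\sum_i\phi_i^KN(g_i),\qquad q=\sum_i\phi_i^KN(-g_i).$$
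Then $p+q\ge(1-\delta)^Ke^{-2L^3}$ throughout $\Omega$.

- Let $x\in D$ lie outside all the strips. A center with $\phi_i(x)\ge1-\delta$ is within $r_0$ of $x$, so $p(x)\ge(1-\delta)^Ke^{-2L^3}$. Apply (7) to the centers within $r_0$ of $x$, and (8) to the others. This gives $q(x)\le Ce^{-L}p(x)$. Outside $D$ the roles of $p$ and $q$ are exchanged. Consequently
$$\Big\|\frac{h_1p^2+h_2q^2}{p^2+q^2}-f_0\Big\|_2^2\le C(m^{-\alpha}+n^{-1}).$$

- Group the terms of $p$ and $q$ according to $k(i)$. There are at most $P\le J$ groups. Group $k$ has degree $O(L^3)$ in $x_k$ and $O(mL^3)$ in each other variable. After division by $Ce^{2L^3}$, both $p$ and $q$ lie in $\mathcal T(Cm^{P-1}L^{3P})$.

Apply the Proposition with $y_i=h_i$, $V=Cm^{P-1}L^{3P}+\varepsilon^{-P/\beta}$, and $CL^3$ in place of $L$. Then (1) gives
$$\mathrm{Reg}_n\le Cn(m^{-\alpha}+\varepsilon^2)+(m^{P-1}+\varepsilon^{-P/\beta})(\log n)^C.$$
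Take $m=\lceil n^{1/(\alpha+P-1)}\rceil$ and $\varepsilon=n^{-\beta/(2\beta+P)}$. The constants depend on $f_0$ only through $\alpha,\beta,r_0$ and $M$. ∎

## Proof of Theorem 3

The prior gives appreciable mass to tiny kernel matrices, and hence to very rough functions. We therefore integrate out $F$ and work with covariance matrices.

Divide the responses by $\eta$, and regard $Y$ and $f_0$ as vectors at the design points. Let $K$ be the covariance matrix of the rescaled $f$ given $\Sigma$, and put $H_K=K(I+K)^{-1}$. Let $\ell(K)$ be the log ratio of the $N(0,I+K)$ and $N(f_0,I)$ densities at $Y$. The posterior of $K$ is $e^{\ell(K)}d\Pi/Z$, where $Z=\int e^\ell d\Pi$, and $\hat f_n$ is the posterior average of $H_KY$.

- *The normalizing constant.* We have $E_0Z=1$ and $E_0(-\log Z)=\mathrm{Reg}_n$, so $E_0(-\log Z)_+\le\mathrm{Reg}_n+1$. By Theorem 1(a) and Markov's inequality, $Z\ge e^{-U}$ with probability tending to one, where $U=(\log n)^C$ and $C\ge2$ is large.

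- *A small family of matrices.* Fix the design. Require every latent process to lie in the set of Lemma 1(b). At each design point, require every Gram–Schmidt residual to have length at least $e^{-3U}$. The latent values at a point are independent $N(0,J)$ variables. So these requirements fail with prior probability at most $Ce^{-cU^2}+Cne^{-3U}\le e^{-2U}$.

  When they hold, the eigenvalues lie in $[e^{-CU},e^{CU}]$, and each $\Sigma(X_i)$ is an $e^{CU}$-Lipschitz function of the latent values. Also $R$ is Hölder continuous, because $|R(\tau)-R(\tau')|^2\le2(1-R(|\tau-\tau'|))$. Lemma 1(b) therefore provides at most $e^{U'}$ representative covariance matrices, with $U'=U^C\ge U$, that approximate every resulting $K$ to within $n^{-3}$ in operator norm.

  We may assume $|Y|^2\le Cn$. Replacing $K$ by its representative then changes $\ell(K)$ and $H_KY$ by at most 1.

- *Negligible matrices.* Since $E_0e^{\ell(K)}=1$, Markov's inequality shows that the excluded configurations have posterior mass at most $e^{-U/2}$, with probability tending to one. Those with $\ell(K)<-2U$ have posterior mass at most $e^{-U}$. As $|H_KY-f_0|\le C\sqrt n$ for every $K$, neither group matters.

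- *The remaining matrices.* Let $B(K)=\mathrm{tr}\,H_K^2+f_0^T(I-H_K)f_0$. A Gaussian integral gives
$$E_0e^{\ell(K)/2}=\frac{|I+K|^{1/4}}{|I+K/2|^{1/2}}\exp\Big(-\tfrac18f_0^T(I+K/2)^{-1}f_0\Big)\le e^{-B(K)/16}.$$
Here we used $(1+k)/(1+k/2)^2=1-(k/(2+k))^2$ for each eigenvalue $k$. By a union bound, with probability tending to one, every representative with $\ell\ge-3U$ has $B\le64U'$.

  Gaussian concentration gives $|H_K\epsilon|\le(\mathrm{tr}\,H_K^2)^{1/2}+2\sqrt{U'}$ for all representatives, except with probability $e^{-U'}$. Since $|(I-H_K)f_0|^2\le B(K)$, every representative with $\ell\ge-3U$ satisfies
$$|H_KY-f_0|\le|(I-H_K)f_0|+|H_K\epsilon|\le C\sqrt{U'}.$$

Averaging over the posterior gives $|\hat f_n-f_0|^2\le CU'$. ∎

## Proof of Theorem 4

With fixed eigenvectors, (2) holds whenever every $\log\lambda_j$ is $t$-Lipschitz. Lemma 1(b) then verifies the hypothesis, including the case $P=1$.

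For the lower bound we measure the jump at two scales. A field satisfying (2) is unlikely to produce both measurements.

- Let $t=n^{1/(2P+8)}$. For $d\in\{t^{-3},t^{-1}\}$ define
$$B_d=(\tfrac12,\tfrac12+d)\times(\tfrac12,\tfrac12+t^{-1})^{P-1},\qquad \varphi_d=\frac{1_{B_d}-1_{B_d-de_1}}{\mathrm{vol}\,B_d},$$
and put $Z_d=n^{-1}\sum_iY_i\varphi_d(X_i)$. Note that $\|\varphi_d\|_\infty/\sqrt n\le t^{-2}$. Under $\mathbb P_0$, each $Z_d$ has mean 1 and variance $O(t^{-4})$. So the event $\mathcal A$ that both exceed $\frac12$ has probability tending to one.

- Fix $\Sigma$ satisfying (2), and let $\Sigma_*$ be its value at the center of $\Omega$. On the boxes above, $c\Sigma_*\preceq\Sigma(x)\preceq C\Sigma_*$. Put $\kappa^2=e_1^T\Sigma_*^{-1}e_1$.

  - If $\kappa\le t^2$, take $d=t^{-3}$. For the pair $x,x+de_1$ we have $Q\le Ct^{-2}$, and (2) shows that the prefactor is at least $1-Ct^{-2}$. Hence $f(x+de_1)-f(x)$ has variance at most $Ct^{-\gamma}$. The same holds for its average, $\int f\varphi_d$.
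  - If $\kappa>t^2$, take $d=t^{-1}$. Completing the square gives $Q\ge c\kappa^2(x_1-z)^2$, where $z$ depends only on $x'$ and $x_{-1}$. Since $R$ is nonincreasing and integrable, the covariance integrates over $x_1$ within the boxes to at most $C/\kappa$. So $\int f\varphi_d$ has variance at most $C/(\kappa d)\le C/t$.

  In either case there is a $d$, depending only on $\Sigma$, for which $\mathrm{Var}(\int f\varphi_d\mid\Sigma)\le Ct^{-\gamma}$.

- Under $\mathbb M$, given $\Sigma$ and the design, this $Z_d$ is a centered Gaussian variable. Let $k_x$ denote the kernel section at $x$, which has RKHS norm 1. The standard deviation of $Z_d$ is at most
$$\Big\|\frac1n\sum_i\varphi_d(X_i)k_{X_i}\Big\|+\eta t^{-2}.$$
The norm has expectation at most $Ct^{-\gamma/2}+t^{-2}$. Changing one $X_i$ changes it by at most $2\|\varphi_d\|_\infty/n$. By the bounded differences inequality, it exceeds its expectation by $1/t$ with probability at most $e^{-t^2/2}$.

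It follows that
$$\mathbb M(\mathcal A)\le e^{-t^{a_0}}+e^{-t^2/2}+e^{-ct^\gamma}.$$
The data processing inequality gives
$$\mathrm{Reg}_n\ge\mathbb P_0(\mathcal A)\log\frac1{\mathbb M(\mathcal A)}-\log2\ge ct^{\min(a_0,\gamma)}.\qquad∎$$

## Conclusions

The kernel-matrix prior was designed to vary smoothly. Theorem 4 shows that any prior meeting that goal in the quantitative sense of (2) incurs polynomial cumulative risk at a jump. The normalized eigenvector prior escapes this bound because its direction can turn arbitrarily fast where the unnormalized vector is small. The determinant prefactor passes that turn on to the regression function. Under our assumptions, this gives nearly parametric rates for bounded subanalytic functions and, with $J\ge P$, nearly minimax average risk at edges of every smoothness $\alpha\ge1$.

The results have limits. They rely on analytic latent processes, and do not cover Matérn latent processes of fixed smoothness, although the outer correlation may be any Matérn. Theorems 1 and 2 average over sample sizes, and Theorem 3 concerns the posterior mean at the design points. We have not proved contraction of the entire posterior at these rates. The logarithmic exponents may be large, and we give no guarantee that a sampler will find the configurations used in the proofs. The contrast between one input and two agrees with the original experiments, but we do not claim that this mechanism caused their results.

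## References

Agapiou, S. and Wang, S. (2024), "Laplace priors and spatial inhomogeneity in Bayesian inverse problems," *Bernoulli*, 30.

Boullé, N., Herremans, A., and Huybrechs, D. (2024), "Multivariate rational approximation of functions with curves of singularities," *SIAM Journal on Scientific Computing*, 46.

Candès, E. and Donoho, D. (2004), "New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities," *Communications on Pure and Applied Mathematics*, 57, 219–266.

Castillo, I. and Randrianarisoa, T. (2024), "Deep horseshoe Gaussian processes," arXiv:2403.01737.

Comte, G., Lion, J.-M., and Rolin, J.-P. (2000), "Nature log-analytique du volume des sous-analytiques," *Illinois Journal of Mathematics*, 44, 884–888.

Finocchio, G. and Schmidt-Hieber, J. (2023), "Posterior contraction for deep Gaussian process priors," *Journal of Machine Learning Research*, 24.

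Gibbs, M. (1997), *Bayesian Gaussian Processes for Regression and Classification*, Ph.D. dissertation, University of Cambridge.

Giordano, M., Ray, K., and Schmidt-Hieber, J. (2022), "On the inability of Gaussian process regression to optimally learn compositional functions," arXiv:2205.07764.

Imaizumi, M. and Fukumizu, K. (2022), "Advantage of deep neural networks for estimating functions with singularity on hypersurfaces," *Journal of Machine Learning Research*, 23.

Korostelev, A. and Tsybakov, A. (1993), *Minimax Theory of Image Reconstruction*, New York: Springer.

Li, M. and Ghosal, S. (2017), "Bayesian detection of image boundaries," *Annals of Statistics*, 45, 2190–2217.

Newman, D. (1964), "Rational approximation to $|x|$," *Michigan Mathematical Journal*, 11, 11–14.

Osborne, C. and Teckentrup, A. (2023), "Convergence rates of non-stationary and deep Gaussian process regression," arXiv:2312.07320.

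Paciorek, C. and Schervish, M. (2003), "Nonstationary covariance functions for Gaussian process regression," *Neural Information Processing Systems*.

Seeger, M., Kakade, S., and Foster, D. (2008), "Information consistency of nonparametric Gaussian process methods," *IEEE Transactions on Information Theory*, 54, 2376–2382.

Šidák, Z. (1967), "Rectangular confidence regions for the means of multivariate normal distributions," *Journal of the American Statistical Association*, 62, 626–633.

Stenger, F. (1986), "Explicit, nearly optimal, linear rational approximation with preassigned poles," *Mathematics of Computation*, 47, 225–252.

Stone, C. (1982), "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, 10, 1040–1053.

Telgarsky, M. (2017), "Neural networks and rational functions," in *Proceedings of the 34th International Conference on Machine Learning*.

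Trefethen, L. and Weideman, J. (2014), "The exponentially convergent trapezoidal rule," *SIAM Review*, 56, 385–458.

Tresp, V. (2001), "Mixtures of Gaussian processes," in *Advances in Neural Information Processing Systems 13*, pp. 654–660.

van den Dries, L., Macintyre, A., and Marker, D. (1994), "The elementary theory of restricted analytic fields with exponentiation," *Annals of Mathematics*, 140, 183–205.

van der Vaart, A. and van Zanten, J. (2009), "Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth," *Annals of Statistics*, 37, 2655–2675.

Yang, Y. and Barron, A. (1999), "Information-theoretic determination of minimax rates of convergence," *Annals of Statistics*, 27, 1564–1599.
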